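\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A sharp sample size lower bound for memoryless additional sampling in multi-objective problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additional sampling methods for finite sum multi-objective problems enlarge their mini-batches whenever a test on a small independent sample fails. We ask how small the batches can remain, whatever test and steps are used. We consider methods which see the sampled functions but not their indices, keep no record of the samples that passed the test, and guarantee $\eps$-criticality almost surely for every choice of the batches. We construct a strongly convex quadratic problem with $q$ objectives, $N$ terms per objective and data of norm $\sigma>\sqrt q\,\eps$, on which almost every convergent run of such a method ends with some sample size at least $(1-\sqrt q\,\eps/\sigma)N-O(\sqrt N)$. This bound is attained, and it holds even if the batches are drawn uniformly. For such batches and $\eps>0$, one bit of memory in the test reduces the expected sample size to $O(\sigma^2/(q\eps^2))$. On an arbitrary smooth problem, if $\eps=0$ and the guarantee does not rely on knowing $N$, the limit of almost every convergent run is already Pareto critical for those objectives which reached the full sample or whose local gradients lie in an affine subspace of dimension $q-1$. This dimension cannot be lowered. The proofs rest on a sharp inequality for convex hulls of transversals of $q$ point sets.
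\end{abstract}

\section{Introduction}

Let us consider the multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\,(f^1(x),\dots,f^q(x))^T,\qquad f^i(x)=\frac1N\sum_{j\in\N}f^i_j(x),
\end{equation}
where $\N=\{1,\dots,N\}$ and the local functions $f^i_j$ are smooth and possibly nonconvex. In machine learning each local function is the loss on one data point. Since $N$ is large, one would like to reach a Pareto critical point, i.e., a zero of the marginal function $\omega$ \cite{FS}, using only small batches of local functions.

The sample size may follow a prescribed schedule \cite{LV} or be adapted to variance estimates \cite{BCNW}, possibly for each objective separately \cite{Yang}. Additional sampling, which goes back to \cite{LSOS}, is another way to control it. A candidate point is computed from the batch and then tested on an independent sample of one or two local functions, and the batch grows if the test fails \cite{ASNTR}, \cite{ASBOX}. An attractive feature of this approach is that almost sure convergence holds however the batches are chosen.

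Krklec Jerinki\'c, Rute\v{s}i\'c and Trombini \cite{ASMOP} carried this idea over to problem \eqref{mop}. For their trust region method ASMOP they prove $\liminf_k\omega(x_k)=0$ almost surely in two scenarios: the mini-batch (MB) scenario, in which some objective is subsampled forever, and the full sample (FS) scenario. The theorem does not say which scenario occurs. Moreover, their test asks for a decrease proportional to the largest of the $q$ sampled gradient norms. They point out that this can be a strong requirement, and indeed these norms need not be small at a Pareto critical point. One may therefore hope that a better test, or a relaxed target $\omega\le\eps$, would keep the batches small.

Little seems to be known about the limits of such improvements. In \cite{ASBOX} the time needed to reach the full sample is bounded for one particular test, under the assumption that some local function violates it at every iteration. The closest negative result we know is \cite[Proposition 1]{Jas}. It shows, for mutually absolutely continuous noise distributions, that sampling at one point until a stopping rule is met cannot ensure a relative variance condition. It does not concern an independent test repeated along the whole run, and it gives no bound on the sample size. We are not aware of an earlier lower bound that covers all additional sampling tests, even for $q=1$.

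Here we study a general scheme in which the steps and the test are arbitrary. As in ASMOP, the additional sample is bounded, indices are not used, and a sample that passes the test is forgotten. We require $\liminf_k\omega(x_k)\le\eps$ almost surely for every choice of the batches, and we obtain the following results for convergent runs.
\begin{itemize}
\item Such a method must make a worst-case marginal function $\bar\omega\ge\omega$ small (Theorem \ref{tcert}), and there is a test which asks for nothing more (Theorem \ref{topt}).
\item The function $\bar\omega$ is bounded below, with the optimal constant, in terms of the distance of the local gradients from affine subspaces of dimension $q-1$ (Theorem \ref{tgeo}). On every problem, this restricts the MB scenario for methods that do not rely on knowing $N$ (Theorem \ref{tfree}), and it bounds the total amount of data used by the other methods (Theorem \ref{tused}).
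\item On a quadratic problem with repeated terms and data of norm $\sigma$, the fractions $h^i$ of the data that can be left out of the batches are characterized, up to $O(N^{-1/2})$, by
\[
\Big(\sum_{i=1}^q (h^i)^{-2}\Big)^{-1/2}\le\frac{\eps}{\sigma}
\]
(Theorem \ref{tsharp}). So for $\sqrt q\,\eps<\sigma$ the sample size is linear in $N$. If $\eps>0$, the batches are uniform and the test may store one bit, the expected sample size on this problem can be bounded independently of $N$ (Theorem \ref{tbit}).
\end{itemize}

The proof of Theorem \ref{tcert} uses the standard idea of indistinguishable instances, together with the observation from \cite{ASNTR}, \cite{ASMOP} that eventually every possible sample passes the test. Theorem \ref{tgeo} is a reverse counterpart of the averaging argument behind the dimension-free colorful Carath\'eodory theorem \cite{ABMT}. That argument finds a transversal whose convex hull is close to the origin, while we need one whose hull is far from it. Related in spirit are the colorful Jung theorem \cite{Ako} and the covering theorem of \cite{Kad}, but we do not use these results. The one-bit test adapts Cover's use of long runs in finite memory hypothesis testing \cite{Cover}.

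Section 2 introduces the quantities in which the bounds are expressed, and Section 3 describes the class of methods. The lower bounds are proved in Section 4 and shown to be sharp in Section 5. Section 6 discusses their scope.

\section{Preliminaries}

Let $\Delta=\{\lambda\in\R^q\;|\;\lambda\ge0,\ \sum_i\lambda_i=1\}$. For vectors $g^1,\dots,g^q$ in a Euclidean space we set
\begin{equation}\label{mu}
\mu(g^1,\dots,g^q):=\max_{\|d\|\le1}\min_i\,\langle g^i,d\rangle=\min_{\lambda\in\Delta}\Big\|\sum_i\lambda_ig^i\Big\|,
\end{equation}
where the equality follows from the minimax theorem. The function $\mu$ is continuous. The marginal function of problem \eqref{mop} is $\omega(x)=\mu(\nabla f^1(x),\dots,\nabla f^q(x))$, and $x$ is Pareto critical if and only if $\omega(x)=0$ \cite{FS}.

\begin{definition}
Let $\cR=(\cR^1,\dots,\cR^q)$ with $\cR^i\subseteq\N$, and let $h^i_\cR=(N-|\cR^i|)/N$. The \emph{completed gradients} are
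\begin{equation}\label{compl}
g^i_{\cR,j}(x):=\frac1N\sum_{l\in\cR^i}\nabla f^i_l(x)+h^i_\cR\,\nabla f^i_j(x),\qquad j\in\N,
\end{equation}
and the \emph{worst-case marginal function} is
\[
\bar\omega_\cR(x):=\max_{j_1,\dots,j_q\in\N}\mu\big(g^1_{\cR,j_1}(x),\dots,g^q_{\cR,j_q}(x)\big).
\]
\end{definition}

In words, $g^i_{\cR,j}$ would be the gradient of $f^i$ if all the local functions outside $\cR^i$ were equal to $f^i_j$. It reduces to $\nabla f^i_j$ for $\cR^i=\emptyset$ and to $\nabla f^i$ for $\cR^i=\N$.

\begin{lemma}\label{lup}
For all $\cR$ and $x$ we have $\omega(x)\le\bar\omega_\cR(x)$.
\end{lemma}
\begin{proof}
Take $d$ with $\|d\|\le1$ and $\langle\nabla f^i(x),d\rangle\ge\omega(x)$ for all $i$. If $\cR^i\ne\N$, then $\nabla f^i(x)$ is the mean of $g^i_{\cR,j}(x)$ over $j\notin\cR^i$. Otherwise it equals every $g^i_{\cR,j}(x)$. In both cases some $j_i$ satisfies $\langle g^i_{\cR,j_i}(x),d\rangle\ge\omega(x)$, and \eqref{mu} gives the claim.
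\end{proof}

We measure the heterogeneity of the data in the following way.

\begin{definition}
The \emph{spread} of a list $G=(g_1,\dots,g_m)$ with mean $\bar g$ is
\[
s(G):=\min_{\dim L\le q-1}\ \frac1m\sum_{j=1}^m\dist(g_j-\bar g,L),
\]
where $L$ ranges over linear subspaces. We write $s^i(x)$ for the spread of $(\nabla f^i_j(x))_{j\in\N}$.
\end{definition}

The spread vanishes exactly when $G$ lies in an affine subspace of dimension at most $q-1$. It is invariant under translations and satisfies $s(tG)=|t|s(G)$. It does not change if the space is embedded in a larger one, because projecting $L$ onto the original space does not increase the distances.

\begin{lemma}\label{lspread}
If $e_1,\dots,e_m$ are orthonormal, then $s(e_1,\dots,e_m)\ge1-q/m$.
\end{lemma}
\begin{proof}
Let $\xi_j=e_j-\bar e$. Then $\|\xi_j\|\le1$, and $\sum_j\xi_j\xi_j^T$ is an orthogonal projection of rank $m-1$. Hence for $\dim L\le q-1$ we have
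\[
\sum_j\dist(\xi_j,L)\ge\sum_j\dist(\xi_j,L)^2\ge(m-1)-(q-1).\qedhere
\]
\end{proof}

Finally, for a nonnegative vector $u\in\R^q$ we put
\begin{equation}\label{H}
H(u):=\min_{\lambda\in\Delta}\Big(\sum_i\lambda_i^2u_i^2\Big)^{1/2}=\Big(\sum_iu_i^{-2}\Big)^{-1/2},
\end{equation}
which is zero if some $u_i$ is zero. This function is monotone and positively homogeneous, and
\begin{equation}\label{Hprop}
\min_iu_i\le\sqrt q\,H(u),\qquad H(u)\le H(u')+\max_i|u_i-u_i'|.
\end{equation}
The first inequality is an equality when all $u_i$ coincide.

\section{Algorithm}

We now describe the scheme to which the lower bounds apply. It separates the \emph{method}, which chooses the iterates, the sample sizes and the tests, from the \emph{batch rule}, which selects the indices of the batches. Every decision of the method is a measurable function of the information it has received so far and of its own random numbers. The batch rule may use the problem, the past of the run (including the random numbers already used by the method) and its own randomness.

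\medskip
\noindent{\bf Algorithm 1.} \textit{(General additional sampling scheme)}
\begin{itemize}
\item[Step 0.] {\it Initialization.}\\
Fix an integer $D\ge1$. The method chooses $x_0$ and sample sizes $N^i_0\in\{1,\dots,N\}$. Set $k=0$.
\item[Step 1.] {\it Batch.}\\
For each $i$ the batch rule supplies $\N^i_k\subseteq\N$ with $|\N^i_k|=N^i_k$. It must supply $\N^i_{k-1}$ if the method has asked to retain that batch. The method receives the multiset of functions $f^i_j$, $j\in\N^i_k$.
\item[Step 2.] {\it Test.}\\
The method chooses sizes $D^i_k\le D$ and a test $T_k$, which maps $q$ lists of functions to ``pass'' or ``fail''. Then lists $\D^i_k$ of $D^i_k$ indices are drawn from $\N$ uniformly with replacement, independently of each other and of the past. The test is applied to the corresponding functions.
\item[Step 3.] {\it Feedback.}\\
The method receives the result of the test. If the test failed, it also receives the sampled functions.
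\item[Step 4.] {\it Sample and iterate update.}\\
The method chooses $x_{k+1}$ and sizes $N^i_{k+1}\in\{N^i_k,\dots,N\}$, and it may ask to retain any batch whose size is unchanged. After a failure at least one size must increase.
\item[Step 5.] {\it Counter update.}\\
Increase $k$ by one and return to Step 1.
\end{itemize}

Once all the samples are full, the test is required to pass. So the total number $Z$ of failures is at most $qN$. Following \cite{ASMOP}, we write $f^i_{\N^i_k}$ for the batch average and $h^i_k=(N-N^i_k)/N$. The final values of $N^i_k$ and $h^i_k$ are denoted by $N^i_\infty$ and $h^i_\infty$, and
\[
M_b:=\{i\;|\;N^i_\infty<N\}.
\]
The MB scenario is the event $M_b\ne\emptyset$.

The method receives entire functions, may remember all earlier batches and may perform any computation. In particular, $T_k$ can depend on a candidate point, a trust region radius and non-monotonicity parameters. The essential restrictions are that indices are not revealed and that a sample which passes is forgotten. ASMOP obeys both, since it uses the data only through sample averages and uses $\D_k$ only to check one inequality. The same is true of the single-objective method of \cite{ASNTR}.

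\section{Lower bound analysis}

From now on all problems satisfy the conditions imposed on the local functions in \cite{ASMOP}.

\begin{assumption}\label{A1}
Every $f^i_j$ is of class $C^2$, is bounded below and has a bounded Hessian.
\end{assumption}

We also consider \emph{enlarged} problems, in which $f^i$ is the average of $\tilde N^i\ge N$ local functions. The method is not told $\tilde N^i$. Batches and additional samples come from the enlarged lists, and the request $N^i_k=N$ is answered by the whole list.

\begin{definition}\label{drel}
Let $\eps\ge0$ and let $n,q,N$ be given. A method is \emph{$\eps$-reliable} if, for every problem and every batch rule,
\begin{equation}\label{rel}
\liminf_{k\to\infty}\omega(x_k)\le\eps\quad\mbox{a.s.}
\end{equation}
It is moreover \emph{size-free} if \eqref{rel} also holds for all enlarged problems.
\end{definition}

For $\eps=0$, \eqref{rel} is the conclusion of \cite[Corollary 4.1]{ASMOP}. That paper also assumes a bound on certain expected values, which it uses only to take expectations in pathwise inequalities. Size-free methods are those whose guarantee does not come from counting the data. This notion is suggested by ASMOP, where, apart from capping the sample size, $N$ enters only through a threshold proportional to $h^i_k$, and the analysis only needs this threshold to stay away from zero.

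We start by extending \cite[Lemma 3]{ASMOP} to arbitrary tests.

\begin{lemma}\label{lk0}
For any method, batch rule and (possibly enlarged) problem, there is a.s.\ a finite $k_0$ such that every possible additional sample passes $T_k$ for all $k\ge k_0$.
\end{lemma}
\begin{proof}
Let $p_k$ be the fraction of the possible samples that fail $T_k$. This is the conditional probability of a failure at iteration $k$, so $\E\sum_kp_k=\E Z\le qN$ and $p_k\to0$ a.s. The number of possible samples is bounded independently of $k$. Hence $p_k=0$ for all large $k$.
\end{proof}

Consider a run on a problem $F$. We call a possibly enlarged problem $\tilde F$ a \emph{twin} for this run if
\begin{itemize}
\item[(i)] every local function of $\tilde f^i$ is a local function of $f^i$;
\item[(ii)] every batch of the run is, as a multiset of functions, an admissible batch of $\tilde F$;
\item[(iii)] for every $k$, some additional sample from $\tilde F$ gives the same feedback under $T_k$ as $\D_k$ did.
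\end{itemize}
Notice that (iii) holds automatically if every local function of $f^i$ occurs in $\tilde f^i$, for all $i$. We denote the marginal function of $\tilde F$ by $\tilde\omega$.

\begin{lemma}\label{ltwin}
Run an $\eps$-reliable method on $F$ with any batch rule. Then a.s.\ $\liminf_k\tilde\omega(x_k)\le\eps$ for every twin with $N$ local functions per objective. If the method is size-free, the same holds for enlarged twins.
\end{lemma}
\begin{proof}
Only countably many problems satisfy (i), so we may fix one of them, $\tilde F$. Let $A$ be the event that $\tilde F$ is a twin, $k_0$ is finite and $\liminf_k\tilde\omega(x_k)>\eps$. Suppose that $P(A)>0$.

We construct a second run, on $\tilde F$, in which the method uses the same random numbers and the additional samples are drawn independently of the first run. Its batch rule simulates the first run privately. It supplies the same multisets of functions as in that run whenever this is admissible, and any admissible batch otherwise.

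Condition on the entire first run and assume that it belongs to $A$. Suppose that the method has received the same information in both runs before iteration $k$. By (ii) it receives the same batches at iteration $k$, so it chooses the same test. If $k<k_0$, then by (iii) the feedback is the same with positive probability. If $k\ge k_0$, the feedback is the same with certainty: by (i), every list of functions sampled from $\tilde F$ is also a possible sample from $F$, and so it passes.

Since $k_0$ is finite, the two runs have the same iterates with positive conditional probability. Therefore the second run violates \eqref{rel} with positive probability, which is a contradiction.
\end{proof}

We say that $\cR$ \emph{supports} a run if the batches in (ii) and the samples in (iii) can all be formed from the local functions $f^i_j$, $j\in\cR^i$. Within a batch each index may be used only once.

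\begin{theorem}\label{tcert}
Run an $\eps$-reliable method on any problem with any batch rule. Then the following holds a.s.\ on the event that $x_k$ converges to some $x^*$.
\begin{itemize}
\item[a)] $\bar\omega_\cR(x^*)\le\eps$ for every $\cR$ that supports the run.
\item[b)] If the method is size-free, then $\bar\omega_\cR(x^*)\le\eps$ also for the tuple with $\cR^i=\emptyset$ for $i\in M_b$ and $\cR^i=\N$ for $i\notin M_b$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{ltwin} and continuity, $\tilde\omega(x^*)\le\eps$ for all the twins covered by that lemma. Fix $j_1,\dots,j_q$.

For a), replace every $f^i_l$ with $l\notin\cR^i$ by $f^i_{j_i}$. This gives a twin whose objectives have the gradients $g^i_{\cR,j_i}$.

For b), append $t$ copies of $f^i_{j_i}$ to each objective $i\in M_b$ and leave the other objectives unchanged. No local function is removed and no full sample is ever requested for $i\in M_b$, so this is an enlarged twin. For $i\in M_b$ its gradients are $(N\nabla f^i+t\nabla f^i_{j_i})/(N+t)$. Letting $t\to\infty$ and using the continuity of $\mu$ gives the claim.
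\end{proof}

It remains to bound $\bar\omega_\cR$ from below. The difficulty is that the minimizing $\lambda$ in \eqref{mu} depends on the selected gradients and may cancel their deviations from the mean. We overcome it by first placing the deviations in artificial orthogonal directions, and then replacing the artificial vectors by real ones, one objective at a time.

\begin{lemma}\label{lexch}
Let $y_1,\dots,y_{q-1}$ and $g_1,\dots,g_m$ be vectors in a Euclidean space, and let $e$ be a unit vector orthogonal to all of them. Let $\bar g$ and $s$ be the mean and the spread of $(g_1,\dots,g_m)$. Then there is an index $j$ such that
\[
\mu(y_1,\dots,y_{q-1},g_j)\ge\mu(y_1,\dots,y_{q-1},\bar g+se).
\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $\varrho$, and let $d$ attain the maximum in \eqref{mu} for it. Let $V$ be the span of the vectors $y_l$, and let $Q$ be the orthogonal projection onto $V^\perp$. Put $v=d-Qd$ and $c=\|Qd\|$. Then $\|v\|^2+c^2\le1$ and $\langle y_l,v\rangle\ge\varrho$ for all $l$. Since $e\in V^\perp$ and $e\perp Q\bar g$, we also have
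\begin{equation}\label{e1}
\varrho\le\langle\bar g+se,d\rangle\le\langle\bar g,v\rangle+c\sqrt{\|Q\bar g\|^2+s^2}.
\end{equation}
It suffices to find $j$ with
\begin{equation}\label{e2}
\langle g_j,v\rangle+c\|Qg_j\|\ge\varrho.
\end{equation}
Indeed, the direction $v+c\,Qg_j/\|Qg_j\|$, or $v$ if $Qg_j=0$, then proves the lemma through \eqref{mu}.

If $c=0$, then \eqref{e2} follows from \eqref{e1} by averaging. Let $c>0$ and suppose that \eqref{e2} fails for every $j$, that is,
\[
z_j:=\frac{\varrho-\langle g_j,v\rangle}{c}>\|Qg_j\|,\qquad j=1,\dots,m.
\]
By \eqref{e1}, the mean $\bar z>0$ of these numbers satisfies
\begin{equation}\label{e3}
\bar z^2-\|Q\bar g\|^2\le s^2.
\end{equation}
Set $w=Q\bar g/\bar z$ and define a linear map by $S\xi=Q\xi+c^{-1}\langle\xi,v\rangle w$. It takes values in $V^\perp$ and is the identity on $V^\perp$. So its kernel $L$ has dimension $\dim V\le q-1$, and $\xi-S\xi\in L$ for every $\xi$. Moreover,
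\[
S(g_j-\bar g)=Qg_j-Q\bar g-(z_j-\bar z)w=Qg_j-z_jw .
\]
It follows that $r_j:=\dist(g_j-\bar g,L)\le\|Qg_j-z_jw\|$. Using $\|Qg_j\|<z_j$ we get
\[
\frac{r_j^2}{z_j}<z_j-2\langle Qg_j,w\rangle+z_j\|w\|^2 .
\]
The mean of the right-hand side over $j$ is $\bar z(1-\|w\|^2)$. Hence the Cauchy--Schwarz inequality yields
\[
s^2\le\Big(\frac1m\sum_jr_j\Big)^2\le\bar z\cdot\frac1m\sum_j\frac{r_j^2}{z_j}<\bar z^2(1-\|w\|^2)=\bar z^2-\|Q\bar g\|^2,
\]
which contradicts \eqref{e3}.
\end{proof}

\begin{theorem}\label{tgeo}
Let $G^1,\dots,G^q$ be nonempty finite lists in $\R^n$ with means $\bar g^i$ and spreads $s_i$. Then
\begin{equation}\label{geo}
\max_{g^1\in G^1,\dots,g^q\in G^q}\mu(g^1,\dots,g^q)^2\ \ge\ \min_{\lambda\in\Delta}\Big\{\Big\|\sum_i\lambda_i\bar g^i\Big\|^2+\sum_i\lambda_i^2s_i^2\Big\}.
\end{equation}
In particular, the left-hand side is at least $H(s_1,\dots,s_q)^2$.
\end{theorem}
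\begin{proof}
Work in $\R^n\oplus\R^q$, and let $e_1,\dots,e_q$ be an orthonormal basis of the second summand. By \eqref{mu}, the right-hand side of \eqref{geo} equals $\mu(\bar g^1+s_1e_1,\dots,\bar g^q+s_qe_q)^2$. For $i=1,\dots,q$ in turn, the vector $e_i$ is orthogonal to $G^i$ and to the other $q-1$ current arguments of $\mu$. By Lemma \ref{lexch}, the $i$-th argument can be replaced by an element of $G^i$ without decreasing $\mu$. After $q$ replacements we obtain \eqref{geo}.
\end{proof}

\begin{remark}
Inequality \eqref{geo} is asymptotically an equality, for arbitrary means. Take $G^i=(\bar g^i+\sigma_i(e^i_j-\bar e^i))_{j\le m}$, where all the vectors $e^i_j$ are orthonormal and orthogonal to the means. The left-hand side is then the minimum on the right with $s_i^2$ replaced by $(1-1/m)\sigma_i^2$, while $s_i\ge(1-q/m)\sigma_i$ by Lemma \ref{lspread}. So both sides have the same limit as $m\to\infty$.
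\end{remark}

We can now state the consequences for an arbitrary problem, beginning with size-free methods.

\begin{theorem}\label{tfree}
Run a size-free $\eps$-reliable method on any problem with any batch rule. Then, a.s.\ on the event $x_k\to x^*$, there is $\lambda\in\Delta$ such that
\begin{equation}\label{free}
\Big\|\sum_{i=1}^q\lambda_i\nabla f^i(x^*)\Big\|^2+\sum_{i\in M_b}\lambda_i^2\,s^i(x^*)^2\le\eps^2 .
\end{equation}
In particular, some objective reaches the full sample if $\min_is^i(x^*)>\sqrt q\,\eps$. If $\eps=0$, then $x^*$ is Pareto critical for the nonempty family of objectives which have reached the full sample or satisfy $s^i(x^*)=0$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{tcert} b) and Theorem \ref{tgeo}, with $G^i=(\nabla f^i_j(x^*))_{j\in\N}$ for $i\in M_b$ and $G^i=(\nabla f^i(x^*))$ otherwise. This gives \eqref{free}. If $M_b=\{1,\dots,q\}$, then \eqref{free} and \eqref{Hprop} imply $\min_is^i(x^*)\le\sqrt q\,\eps$. If $\eps=0$, then $\sum_i\lambda_i\nabla f^i(x^*)=0$ and $\lambda_i=0$ for every $i\in M_b$ with $s^i(x^*)>0$.
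\end{proof}

\begin{remark}
Consider two regularized logistic regression objectives with labels $\pm1$, as in the experiments of \cite{ASMOP}. Up to a common term, each local gradient is a nonzero multiple of a feature vector. If each data set contains three linearly independent feature vectors, these gradients never lie on a line, so $s^i(x)>0$ everywhere. Hence a size-free $0$-reliable method can converge in the MB scenario only to a stationary point of one objective, and it must use the full sample for that objective.
\end{remark}

A method which does rely on $N$ cannot escape the following bound on the data it uses. Let $B^i$ be the number of indices that ever enter a batch of objective $i$.

\begin{theorem}\label{tused}
Run an $\eps$-reliable method on any problem with any batch rule. Suppose that a.s.\ $x_k\to x^*$ and $\min_is^i(x^*)\ge s$, for a constant $s>0$. Then
\[
\E\max_iB^i\ge\Big(1-\frac{\sqrt q\,\eps}{s}\Big)N-D(1+2\,\E Z).
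\]
\end{theorem}
\begin{proof}
Independently of the run, draw lists $W^1,\dots,W^q$, each consisting of $D$ independent uniform indices. Let $W_k$ be the sample formed by the first $D^i_k$ entries of each $W^i$. Let $K$ be the set of iterations $k$ at which $T_k$ fails on $\D_k$ or on $W_k$. Each of these two events has probability $\E p_k$, with $p_k$ as in Lemma \ref{lk0}, so $\E|K|\le2\,\E Z$.

Let $\cR^i$ consist of the indices in all the batches of objective $i$, in $W^i$, and in $\D^i_k$ for $k\in K$. Then $\cR$ supports the run, because the feedback is reproduced by $\D_k$ for $k\in K$ and by $W_k$ for $k\notin K$. The list $(g^i_{\cR,j}(x^*))_{j\in\N}$ has spread $h^i_\cR s^i(x^*)$. Theorems \ref{tcert} a) and \ref{tgeo}, together with \eqref{Hprop}, give $s\min_ih^i_\cR\le\sqrt q\,\eps$. Thus a.s.
\[
\Big(1-\frac{\sqrt q\,\eps}{s}\Big)N\le\max_i|\cR^i|\le\max_iB^i+D(1+|K|),
\]
and we take expectations.
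\end{proof}

For nested batches we have $B^i=N^i_\infty$. If $D=2$ and each failure adds $0.02N$ to all sample sizes, as in the experiments of \cite{ASMOP}, then $D(1+2\,\E Z)\le202$.

\begin{remark}
Convergence of the iterates cannot simply be dropped from these statements. A method which ignores the data and lists a dense subset of $\R^n$ satisfies \eqref{rel} with $\eps=0$, since $\omega\le\|\nabla f^1\|$ and $\inf\|\nabla f^1\|=0$. However, if $\liminf$ is replaced by $\limsup$ in \eqref{rel}, the same proofs give our lower bounds for every accumulation point $x^*$.
\end{remark}

\section{Sharpness results}

We first construct a method which matches Theorem \ref{tcert}. We then apply it to two families of quadratic problems, and finally examine the role of memory.

\subsection{An optimal test}

The following method tests the marginal function of the completed gradients. In version A we take $\cR^i=\N^i_k$, so that
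\[
g^i_{\cR,j}=(1-h^i_k)\nabla f^i_{\N^i_k}+h^i_k\nabla f^i_j .
\]
In version B we take $\cR^i=\emptyset$ while $N^i_k<N$, and the whole index set afterwards. Neither version needs to know any index.

\medskip
\noindent{\bf Algorithm 2.}
\begin{itemize}
\item[Step 0.] {\it Initialization.} Choose $x_0$, sample sizes $N^i_0$ and $\eps\ge0$. Set $k=0$.
\item[Step 1.] {\it Batch.} At the start and after every failure, take new batches and build from them a function $\psi$ which is bounded below and has a Lipschitz gradient. If all samples are full, $\psi$ must be a convex combination of $f^1,\dots,f^q$. At other iterations retain the batches and $\psi$.
\item[Step 2.] {\it Test.} Draw one index $j_i$ for each objective. The test passes if
\begin{equation}\label{test}
\mu\big(g^1_{\cR,j_1}(x_k),\dots,g^q_{\cR,j_q}(x_k)\big)\le\eps+\|\nabla\psi(x_k)\|.
\end{equation}
\item[Step 3.] {\it Update.} If the test passes, obtain $x_{k+1}$ by a gradient step on $\psi$ with Armijo backtracking from the unit step. Otherwise keep $x_{k+1}=x_k$ and increase every sample size which is below $N$. Increase $k$ by one and return to Step 1.
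\end{itemize}

With full samples \eqref{test} always holds, by \eqref{mu}. So this is an instance of Algorithm 1 with $D=1$.

\begin{theorem}\label{topt}
For every problem and batch rule, Algorithm 2 satisfies $\limsup_k\omega(x_k)\le\eps$ a.s. Version B is size-free. If $\bar\omega_\cR(x_0)\le\eps$ for the initial $\cR$, not all initial samples are full, and the first $\psi$ is chosen constant, then the algorithm stays at $x_0$ and never increases a sample size.
\end{theorem}
\begin{proof}
By Lemma \ref{lk0}, a.s.\ all samples pass from some iteration on. Then $\cR$ and $\psi$ no longer change, and Lemma \ref{lup} gives
\[
\omega(x_k)\le\bar\omega_\cR(x_k)\le\eps+\|\nabla\psi(x_k)\|.
\]
Each Armijo step decreases $\psi$ by at least a fixed multiple of $\|\nabla\psi(x_k)\|^2$, so $\nabla\psi(x_k)\to0$. In version B each $\cR^i$ is empty or full, and the argument applies unchanged to enlarged problems. The last claim is immediate from \eqref{test}.
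\end{proof}

\subsection{Quadratic problems}

Let $q<m\le N$ and $\sigma>0$, and let $e^i_l$, $i\le q$, $l\le m$, be an orthonormal basis of $\R^{qm}$. We consider the local functions
\begin{equation}\label{quad}
f^i_j(x)=\frac12\|x-a^i_j\|^2,\qquad a^i_j=\sigma e^i_{\min\{j,m\}}.
\end{equation}
Each objective has $m$ distinct local functions, and the last of them is repeated. The repetition is what makes the following bound valid even when the batches are redrawn at every iteration.

\begin{theorem}\label{tsharp}
Consider problem \eqref{quad}.
\begin{itemize}
\item[a)] For every $\eps$-reliable method and every batch rule, a.s.\ on the event that the iterates converge,
\[
H(h^1_\infty,\dots,h^q_\infty)\le\frac{m}{m-q}\cdot\frac\eps\sigma+\frac{m-1}{N}.
\]
\item[b)] Suppose that the initial sample sizes satisfy $H(h^1_0,\dots,h^q_0)\le\eps/\sigma$. Then there is an $\eps$-reliable method which starts with these sizes and, on this problem and for every batch rule, converges without increasing them.
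\end{itemize}
\end{theorem}
\begin{proof}
a) Let $\cR^i=\{1,\dots,\min\{N,\,m-1+N^i_\infty\}\}$. This set contains every distinct local function of $f^i$, and as many copies of the repeated one as any batch of the run. So $\cR$ supports the run, and $|h^i_\infty-h^i_\cR|\le(m-1)/N$. At the limit $x^*$, the list $(g^i_{\cR,j}(x^*))_{j\le m}$ is a translate of $(-h^i_\cR\sigma e^i_j)_{j\le m}$. By Lemma \ref{lspread} its spread is at least $h^i_\cR\sigma(1-q/m)$. Theorems \ref{tcert} a) and \ref{tgeo} give
\[
\sigma(1-q/m)\,H(h^1_\cR,\dots,h^q_\cR)\le\bar\omega_\cR(x^*)\le\eps,
\]
and the second inequality in \eqref{Hprop} completes the argument.

b) Let $\lambda$ attain the minimum in \eqref{H} for $u=(h^1_0,\dots,h^q_0)$. Use version A of Algorithm 2 with
\[
\psi(x)=\sum_i\lambda_i\Big((1-h^i_k)f^i_{\N^i_k}(x)+\frac{h^i_k}{2}\|x\|^2\Big).
\]
This choice is admissible on every problem, so the method is $\eps$-reliable by Theorem \ref{topt}. On problem \eqref{quad}, with the initial batches,
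\[
\sum_i\lambda_ig^i_{\cR,j_i}(x)=\nabla\psi(x)-\sum_i\lambda_ih^i_0a^i_{j_i}.
\]
By orthogonality, the last sum has norm $\sigma H(h^1_0,\dots,h^q_0)\le\eps$. Hence \eqref{test} never fails. The iterates converge because $\psi$ is strongly convex.
\end{proof}

Combining Theorem \ref{tsharp} with the first inequality in \eqref{Hprop}, and taking equal sample sizes in part b), we obtain the bound announced in the abstract.

\begin{Cor}\label{cmain}
Fix $q$ and $\theta:=\sqrt q\,\eps/\sigma<1$, and consider problem \eqref{quad} with $m=\lceil\sqrt N\rceil>q$. For every $\eps$-reliable method and every batch rule, almost every convergent run satisfies
\[
\max_iN^i_\infty\ge(1-\theta)N-O(\sqrt N),
\]
where the implied constant depends only on $q$. Some $\eps$-reliable method converges with all sample sizes equal to $\lceil(1-\theta)N\rceil$.
\end{Cor}

For $m=N$ all local functions are distinct and $s^i\ge\sigma(1-q/N)$. The method of part b) retains its first batches and has $Z=0$. So Theorem \ref{tused} is sharp too, up to an additive $O(q)$ for $N\ge2q$.

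The next result shows that the dimension $q-1$ in the definition of the spread is a real threshold for exact convergence with mini-batches.

\begin{theorem}\label{tdim}
Let $N>q$ and $f^i_j(x)=\frac12\|x-a^i_j\|^2$ with arbitrary data $a^i_j\in\R^n$.
\begin{itemize}
\item[a)] If $n\ge q$, then for Lebesgue almost all data the following holds. For every size-free $0$-reliable method and every batch rule, the probability of converging with $M_b=\{1,\dots,q\}$ is zero.
\item[b)] If $n\le q-1$, there are a size-free $0$-reliable method and a nonempty open set of data on which this method converges with all sample sizes equal to one, for every starting point and batch rule.
\end{itemize}
\end{theorem}
\begin{proof}
a) For almost all data the points $a^i_1,\dots,a^i_{q+1}$ are affinely independent for each $i$. Then $s^i(x)>0$ for all $i$ and $x$, and Theorem \ref{tfree} applies.

b) Let $v_1,\dots,v_{n+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/n$. Consider the data with $\|a^i_j-v_i\|<1/(2n)$ for all $j$ and all $i\le n+1$. Use version B of Algorithm 2 with $\eps=0$ and $N^i_0=1$, and let $\psi$ be the mean of the first $n+1$ batch objectives. Then $\nabla\psi(x)=x-c$ for some $c$ with $\|c\|<1/(2n)$.

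For every unit vector $d$ there is $i\le n+1$ with $\langle v_i,d\rangle\ge1/n$, and then $\langle a^i_j-c,d\rangle>0$ for all $j$. By separation, $c$ lies in the convex hull of $a^1_{j_1},\dots,a^q_{j_q}$ for every choice of indices. Therefore
\[
\mu(x-a^1_{j_1},\dots,x-a^q_{j_q})\le\|x-c\|=\|\nabla\psi(x)\|.
\]
So the test never fails and $x_k\to c$.
\end{proof}

For $n=q-1$ and almost all data in this open set, the local gradients of each objective affinely span $\R^{q-1}$. Thus, for $q\ge2$, Theorems \ref{tgeo} and \ref{tfree} become false if the spread is defined with $q-2$ in place of $q-1$.

\subsection{One bit of memory}

On problem \eqref{quad}, the mean squared error of a uniformly drawn batch gradient is at most $\sigma^2/N^i_k$, whatever $N$ is. So the linear sample size in Corollary \ref{cmain} is not needed for accuracy. We now show that it is caused by forgetting the samples that pass.

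\begin{theorem}\label{tbit}
Let $\eps>0$, and modify Algorithm 1 by allowing the tests to read and overwrite one stored bit. Then there is a size-free $\eps$-reliable method with $D=2$ whose iterates are eventually constant. On problem \eqref{quad} with $\theta=\sqrt q\,\eps/\sigma\le1$, if every new batch is drawn uniformly and independently of the past, this method satisfies
\[
\E\max_iN^i_\infty\le\frac{256}{\theta^2}=\frac{256\,\sigma^2}{q\,\eps^2}
\]
for all $N$ and $m$.
\end{theorem}
\begin{proof}
\emph{The method.} It works in stages, with the common sample size $b=\min\{2^l,N\}$ in stage $l=0,1,\dots$. A stage takes new batches and retains them. It applies Armijo gradient descent to $\psi=\frac1q\sum_if^i_{\N^i_k}$, with tests that always pass, until $\|\nabla\psi(x)\|\le\eps/2$. This takes finitely many steps, after which the iterate $x$ is frozen.

If $b=N$, nothing more is done. Otherwise every further iteration uses its two indices per objective to form two independent copies $v,v'$ of $\frac1q\sum_i\nabla f^i_{j_i}(x)$. Their mean is $\bar v=\frac1q\sum_i\nabla f^i(x)$, so $\E\langle v,v'\rangle=\|\bar v\|^2$. This is the usual double sampling estimate, see e.g.\ \cite{MoDo}. The test fails if $\|v\|$ or $\|v'\|$ exceeds $b\eps$. If neither does, it tosses a coin which shows heads with probability
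\[
\frac12+\frac{\langle v,v'\rangle-\eps^2}{4b^2\eps^2}\in[0,1].
\]
These iterations are divided into consecutive blocks: for $r=1,2,\dots$ there are $n_r=\lfloor2^r/(8r^2)\rfloor$ blocks of length $r$. The test also fails at the end of a block in which all coins showed heads. The stored bit records whether all coins of the current block have shown heads so far. Any failure starts the next stage.

\emph{Reliability.} Condition on the past at the moment when $x$ is frozen in a stage with $b<N$. If some possible $v$ has norm above $b\eps$, the stage ends a.s. Otherwise the coins are independent, with probability of heads
\[
p=\frac12+\frac{\|\bar v\|^2-\eps^2}{4b^2\eps^2}.
\]
If $\|\bar v\|>\eps$, then $p>1/2$ and $\sum_rn_rp^r=\infty$, so the stage ends a.s.\ by the second Borel--Cantelli lemma. There are finitely many stages, so a.s.\ the last one has $\omega(x)\le\|\bar v\|\le\eps$. For $b=N$ this holds because $\bar v=\nabla\psi(x)$. The argument also applies to enlarged problems.

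\emph{Sample size.} Consider problem \eqref{quad} and a stage with $32/\theta^2\le b<N$. Let $c^i$ and $\bar c^i$ be the means of the points $a^i_j$ over the batch and over $\N$, respectively. For every $x$,
\[
v-\nabla\psi(x)=\frac1q\sum_i(c^i-a^i_{j_i}),\qquad\bar v-\nabla\psi(x)=\frac1q\sum_i(c^i-\bar c^i),
\]
and the terms of each sum are mutually orthogonal. At the frozen point, the first identity gives $\|v\|\le\eps/2+2\sigma/\sqrt q\le3\eps/\theta\le b\eps$.

Since $\E\|c^i-\bar c^i\|^2\le\sigma^2/b$, the second identity and Markov's inequality show that $\|\bar v-\nabla\psi(x)\|>\eps/2$ with probability at most $4/(\theta^2b)\le1/8$. Outside this event $\|\bar v\|\le\eps$, so $p\le1/2$, and a block of heads occurs with probability at most $\sum_rn_r2^{-r}\le\pi^2/48<1/4$. Hence the stage is followed by another one with conditional probability at most $3/8$.

Let $b^*<64/\theta^2$ be the smallest power of two which is at least $32/\theta^2$. We conclude that the expected final sample size is at most $\sum_{l\ge0}2^lb^*(3/8)^l=4b^*\le256/\theta^2$.
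\end{proof}

The number of blocks in this construction grows exponentially with their length, so it is not proposed as a practical method. It serves to identify the hypothesis responsible for the lower bound.

\section{Conclusion}

We have studied how far the mini-batch scenario of \cite{ASMOP} can be extended by changing the steps and the test, while keeping an almost sure guarantee for arbitrary batches. A test which sees no indices and forgets passed samples certifies the worst-case marginal function. For size-free methods with exact convergence, this allows an objective to remain subsampled only if it is not needed for the criticality of the limit, or if its local gradients there have affine dimension at most $q-1$. On problem \eqref{quad}, relaxing the target to accuracy $\eps$ reduces the largest sample size by asymptotically no more than the fraction $\sqrt q\,\eps/\sigma$, and this fraction is attained.

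These bounds concern the final sample sizes of convergent runs. They do not limit the savings within a finite budget, such as those observed in \cite{ASMOP}. Nor do they cover guarantees which hold only with high probability, or only for unbiased batches, as for the stochastic gradient method. Theorem \ref{tbit} suggests that tests which accumulate evidence over several iterations are the natural way past them. Designing such a test with good finite-time behavior remains open.

\end{document}
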